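# The Optimal Error of Rotation-Invariant Curriculum Learning in Teacher-Student Perceptrons

Claude

*Autonomous unpublished manuscript*

## Abstract

Humans learn some discriminations more easily when the relevant features are made prominent at first, yet similar curricula usually bring modest gains to neural networks. Theories that follow one training rule cannot tell whether the data have little to offer or the learner is wasting them. We settle this question for the teacher-student model analysed by Saglietti, Sarao Mannelli and Saxe. It has a noiseless perceptron teacher, Gaussian inputs, finitely many difficulty levels set by the variance of the irrelevant features, and sample sizes proportional to the dimension.

We determine the exact limiting test error of the best rotation-invariant learner, whatever its architecture, memory or ordering of the examples. The key step shows that, given the inputs, the teacher is asymptotically Gaussian, with a covariance obtained by shrinking a difficulty-weighted sample covariance. We then prove that elastic consolidation between convex training phases comes arbitrarily close to this optimum, provided that the losses may be designed freely and the levels revisited. Shorter protocols can be far from optimal. With distractor-free easy examples and suitable sample sizes, the optimal error tends to zero with the fraction of relevant features, while every single ridge-regularised convex loss and every convex two-phase curriculum or anti-curriculum has error at least 10%.

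## 1 Introduction

Starting from easy examples can markedly improve perceptual learning, especially when a few relevant features are hidden among irrelevant ones [1]. The same idea has long been proposed for machine learning [2], where its measured benefits are often small [3].

Saglietti, Sarao Mannelli and Saxe [4] studied this contrast in a solvable model. A perceptron teacher reads a fraction $\rho$ of the input features, and an example is easy when the other features have low variance. They found that ordering speeds up online gradient descent but has no lasting effect on ordinary convex batch training. They also found, by a replica computation, that an elastic coupling between an easy phase and a hard phase restores a gain in test accuracy. This leads to their broader questions about how large the benefit of a curriculum can be and which algorithms can collect it. An answer requires a bound that holds for all training procedures at once.

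In this work we give such a bound and show how to reach it. We keep the data model of [4] and its high-dimensional limit, and allow any finite number of difficulty levels.

- **The optimal error.** We compute the smallest limiting test error of any rotation-invariant learner (Theorem 2). This class contains all the protocols of [4]. For the two difficulty levels used there, the answer is a pair of scalar equations (Corollary 3).
- **Short protocols can be far from it.** For these two levels, small $\rho$ and suitable sample sizes, the optimal error is at most $\sqrt\rho$. Every single convex loss with a ridge penalty, and every convex two-phase protocol, has error at least $0.1$ (Theorem 4).
- **Longer curricula reach it.** For all parameters, finitely many elastically coupled phases bring a single weight vector arbitrarily close to the optimal error (Theorem 5). The phases revisit the levels and use specially designed convex losses.

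**Further related work.** Curriculum theory has established faster convergence for convex stochastic gradient descent [5] and separations for noisy gradient descent on parities [6]. In the present model, Mignacco and Mori [7] optimise the difficulty and learning-rate schedules of online gradient descent by optimal control. These results concern a specified learning rule.

For isotropic inputs, the Bayes error of the perceptron was computed in [8] and proved in [9], and a well-chosen loss attains it [10]. For rotationally invariant designs there are replica predictions [11], proofs for Gaussian product designs [12] and for linear models at high temperature [13], analyses of message passing [14], and a free-energy formula for the spherical perceptron [15]. In these works the prior on the weights is independent of the design. Here the teacher and the inputs share a hidden subspace of extensive dimension, and the levels break the full rotational symmetry between examples.

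Our shrinkage function extends those of covariance estimation [16, 17]; see [18] for the role of eigenvector overlaps in linear prediction. After reducing to a Gaussian prior, we adapt existing tools to several levels: vector approximate message passing [19], its analysis by conditioning [19, 20], and the area argument [21].

## 2 Model definition and overview of approach

Let $P$ be the orthogonal projection onto the relevant subspace of $\mathbb R^N$, which has dimension $k$. The teacher is $w=Pg$ with $g\sim\mathcal N(0,I_N)$. There are $L$ levels with distinct variances $\Delta_s\ge0$. Level $s$ contains $n_s$ independent examples

$$x_i\sim\mathcal N(0,\Sigma_s),\qquad \Sigma_s=P+\Delta_s(I-P),\qquad z_i=\frac{w\cdot x_i}{\sqrt k},\qquad y_i=\operatorname{sign}z_i .$$

We write $n=\sum_sn_s$, $X$ for the $n\times N$ input matrix, and $X_s$ for its rows in level $s$. For an $n\times n$ matrix $M$, $\operatorname{tr}_sM$ is the average of its diagonal entries over level $s$. We let $N\to\infty$ with

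$$k/N\to\rho\in(0,1),\qquad n_s/N\to\alpha_s\in(0,\infty).$$

Limits of random quantities are in probability, and "w.h.p." means with probability tending to one.

A learner knows these parameters and the level of each example, and must label a fresh input of level $s$. It is *rotation-invariant* [22] if the law of its prediction is unchanged when all inputs, including the test input, are multiplied by one orthogonal matrix. Examples include gradient descent on a fully connected network with isotropic Gaussian initialisation, with any schedule of levels, weight decay or isotropic elastic coupling. Some such restriction is needed. If the relevant subspace is known to be spanned by coordinates and some $\Delta_s\ne1$, it can simply be read from the coordinate variances.

A rotation-invariant learner has the same expected error for every $P$. We therefore draw $P$ uniformly and let $\varepsilon_{s,N}$ be the Bayes error on level $s$. The Bayes rule is itself rotation-invariant, so $\varepsilon_{s,N}$ is exactly the optimum over this class. It is also the minimax error of unrestricted learners over the orientation of the subspace.

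The projection $P$ has order $N^2$ parameters and in general cannot be recovered from order $N$ inputs. Our approach is to integrate it out and characterise the resulting law of the single vector $w$. All proofs are in the supplemental material.

## 3 Optimal learning in the large input limit

Let $Q$ be the projection orthogonal to all inputs with $\Delta_s=0$, with $Q=I$ if there are none. Define the difficulty-weighted covariance

$$A=\frac1N\sum_{s:\,\Delta_s>0}\Big(\frac1{\Delta_s}-1\Big)\,QX_s^\top X_sQ .$$

Examples with faded distractors have positive weight, isotropic examples have none, and examples with exaggerated distractors have negative weight. There are deterministic compactly supported measures $\nu\le\mu$ such that, for continuous $F$,

$$\tfrac1N\operatorname{Tr}QF(A)\to\int F\,d\mu,\qquad \tfrac1N\operatorname{Tr}PQF(A)\to\int F\,d\nu .$$

Put $f=d\nu/d\mu\in[0,1]$ and $C=\mathbb E[P\mid X]$.

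**Proposition 1 (the teacher given the inputs).** *There is a coupling with a vector $\tilde g\sim\mathcal N(0,I_N)$, independent of $X$, such that*

$$\tfrac1N\,\mathbb E\,|w-C^{1/2}\tilde g|^2\to0 .$$

*Moreover $C$ is asymptotically $I-Q+Qf(A)$, in the sense that for every continuous $F$*

$$\tfrac1N\|C-(I-Q)-QF(A)\|_{\mathrm F}^2\to\int(f-F)^2\,d\mu .$$

Thus the inputs, before any label is read, replace the isotropic prior behind the ridge penalty by the Gaussian prior of covariance $C$.

Let $K=XCX^\top/k$. For $u\in(0,\infty)^L$, let $U$ be the diagonal matrix equal to $u_s$ on level $s$, and define $\mathcal V_s(u)$ by

$$\frac1{\mathcal V_s(u)+u_s}=\lim_{N\to\infty}\operatorname{tr}_s(K+U)^{-1}. \tag{1}$$

By Proposition 1, this deterministic limit is a trace of functions of Gaussian matrices, involving no labels and no posterior average. With $\phi$ and $\Phi$ the standard Gaussian density and distribution function, set

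$$j(V)=\mathbb E\,\frac{\phi(t)^2}{\Phi(t)\Phi(-t)},\qquad t\sim\mathcal N\Big(0,\frac{1-V}V\Big).$$

**Theorem 2 (optimal error).** *In the model of Section 2, the equations*

$$u_s=V_s\Big(\frac1{j(V_s)}-1\Big),\qquad V_s=\mathcal V_s(u),\qquad s=1,\dots,L, \tag{2}$$

*have a unique solution $V\in(0,1]^L$, and iterating them converges to it. For every level $s$,*

$$\varepsilon_{s,N}\to\varepsilon_s:=\frac1\pi\arcsin\sqrt{V_s}.$$

*For every $s$ and $\eta>0$, some linear classifier computed from the training set has level-$s$ test error at most $\varepsilon_s+\eta$ w.h.p.*

**How many easy examples are needed.** For the two levels used in [4], the equations become explicit.

**Corollary 3.** *Let $L=2$, $\Delta_1=0$ and $\Delta_2=1$, and write $\kappa_s=\alpha_sj(V_s)/(\rho V_s)$. If $\alpha_1<\rho$, then with $c=(\rho-\alpha_1)/(1-\alpha_1)$,*

$$V_1=\frac1{1+\kappa_1+\kappa_2},\qquad V_2=V_1+\Big(1-\frac{\alpha_1}\rho\Big)\Big(\frac1{1+c\kappa_2}-\frac1{1+\kappa_2}\Big). \tag{3}$$

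*If $\alpha_1\ge\rho$, then $V_1=V_2=V$, where*

$$V+\frac{\alpha_1+\alpha_2}\rho\,j(V)=1. \tag{4}$$

Equation (4) is the classical learning curve [8] in dimension $\rho N$. Once $\alpha_1\ge\rho$, a hard example is therefore worth as much as an easy one.

Below this threshold the error at the same total sample size is strictly larger. Indeed (3) gives $V_2>V_1$. Since $j$ increases and $j(V)/V$ decreases (Appendix C), the first equation in (3) then forces $V_1$ above the solution of (4). The threshold $\alpha_1=\rho$ is the line near which [4] observed the largest curriculum gains.

## 4 Batch learning with consolidation

A *phase* chooses one level $s$ and replaces the student $v$ by

$$\operatorname*{argmin}_{v'}\ \sum_{i\in\text{level }s}\ell\Big(\frac{x_i\cdot v'}{\sqrt N},y_i\Big)+\frac\gamma2|v'|^2+\frac{\gamma'}2|v'-v|^2. \tag{5}$$

Here $\ell$ is real-valued and convex in its first argument, $\gamma,\gamma'\ge0$, and $\gamma+\gamma'>0$. Training starts from $v=0$. The final student predicts $\operatorname{sign}(v\cdot x)$, with ties broken at random. The algorithm of [4] consists of two phases with the logistic loss.

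**The limits of one or two phases.** Call a protocol *short* if it is one of the following:

- a single minimisation over the whole dataset, with a convex loss for each level and a positive ridge penalty;
- two phases, one on each level, in either order.

Its losses and penalties are deterministic but otherwise arbitrary, and may depend on $N$.

**Theorem 4 (short protocols).** *Let $L=2$, $\Delta_1=0$, $\Delta_2=1$ and $\alpha_2<1-\rho$. Let $v$ be the output of a short protocol, and $v_{\rm e}$ its output when the loss on the hard level is replaced by zero. Then*

$$\cos\angle(v,w)\le\max\{\cos\angle(v_{\rm e},w),0\}+2\,\frac{\sqrt{\alpha_2}+\sqrt\rho}{\sqrt{1-\rho}-\sqrt{\alpha_2}}+o(1), \tag{6}$$

*where the angle with a zero vector is $\pi/2$.*

*In particular, take $\alpha_1=\rho$ and $\alpha_2=\sqrt\rho$ with $\rho$ sufficiently small. Then $\varepsilon_2\le\sqrt\rho$, whereas the expected error of every short protocol on hard inputs has lower limit at least $0.1$.*

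In this regime the hard examples supply almost all the labels, but a short protocol cannot use them without absorbing their irrelevant components.

**The advantage of revisiting a level.** A hard–easy–hard schedule avoids this obstruction. First *unlearn* the hard examples with a linear loss, which gives $v=-X_2^\top y/\sqrt N$. Next apply a large quadratic loss on the easy inputs, which almost erases $Pv$. Finally learn the hard examples with the opposite linear loss. The irrelevant components cancel and leave approximately $PX_2^\top y/\sqrt N$, which is Hebb's rule inside the relevant subspace. A more elaborate use of such cancellations reaches the optimum.

**Theorem 5 (long curricula).** *Fix any parameters in Section 2, a level $s$ and $\eta>0$. There is a finite deterministic list of phases (5), independent of $N$ and with continuously differentiable convex losses, whose final student has level-$s$ test error at most $\varepsilon_s+\eta$ w.h.p.*

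The student carries nothing between phases except its $N$ weights. It nevertheless comes within $\eta$ of the best rotation-invariant learner with unlimited memory and computation.

## 5 Conclusions

In this model, the value of a graded dataset has an exact expression. The inputs reshape the prior on the teacher, and a learner that exploits this can outperform every ridge-regularised convex loss by an unbounded factor in test error. Elastic consolidation is enough to collect the whole benefit, although two phases may not be.

Our optimal curricula are constructions. They alternate between levels, their losses need not reward correct labels, and we do not bound their length in terms of $\eta$. The unbounded gap is proved for distractor-free easy examples and small $\rho$. How close short schedules with standard losses can come in other regimes remains open.

---

# Supplemental Material

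## A Random matrix preliminaries

Let $\Pi_s$ be the projection of $\mathbb R^n$ onto level $s$. A *block rotation* is a matrix $O=\operatorname{diag}(O_1,\dots,O_L)$ with each $O_s$ orthogonal of size $n_s$. Replacing $X$ by $OX$ preserves the law of $(X,P,g)$ and leaves $Q$, $A$ and $C$ unchanged.

A *polynomial* means a fixed non-commutative polynomial in $X/\sqrt N$, $X^\top/\sqrt N$, $P$ and the $\Pi_s$, with consistent dimensions. In an eigenbasis of $P$, the matrix $X$ consists of independent blocks of i.i.d. Gaussians. Hence the operator norm of a polynomial has bounded moments. The trace of a square polynomial, divided by $N$, converges to a constant depending only on $(\rho,\alpha,\Delta)$ [23, Ch. 5].

Call a matrix $M(X,P)$ *regular* if:

- it transforms under block rotations as polynomials do, with a factor $O$ on each side of dimension $n$;
- its operator norm is bounded by a constant w.h.p.;
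- for every $\eta>0$, some polynomial $p$ satisfies $\|M-p\|_{\rm F}^2\le\eta N$ w.h.p.

Call it *observable* if, in addition, neither $M$ nor these polynomials involve $P$.

Normalised traces of regular matrices converge to constants. Both classes are closed under sums and products. By Weierstrass approximation, they are also closed under continuous functions of symmetric matrices.

The projection $Q$ is observable. Indeed, for a level with $\Delta_s=0$, the Marchenko–Pastur law shows that the limiting fraction of eigenvalues of $X_s^\top X_s/N$ in $(0,\delta)$ vanishes as $\delta\to0$. So $A$ is observable and $\mu,\nu$ exist. The projection $Q\mathbf 1_I(A)$ is observable whenever the endpoints of the interval $I$ are not atoms of $\mu$.

We use two facts about $n\times n$ matrices:

$$M_{ii}-\operatorname{tr}_sM\to0\qquad(M\text{ regular},\ i\text{ in level }s), \tag{A.1}$$

$$\tfrac1N\big(z^\top Mz-\operatorname{Tr}MK\big)\to0\qquad(M\text{ observable}). \tag{A.2}$$

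For (A.1), block invariance turns $M_{ii}$ into a quadratic form at an independent uniform unit vector of level $s$.

For (A.2), Gaussian concentration in $g$ replaces $z^\top Mz/N$ by $T=\operatorname{Tr}(MXPX^\top)/(kN)$, which converges to a constant. The variable $T$ is bounded on an $X$-measurable event of probability tending to one. Hence $\mathbb E[T\mid X]=\operatorname{Tr}(MK)/N$ has the same limit.

Taking $M=\Pi_s$ in (A.2) gives $\operatorname{tr}_sK\to1$.

## B The teacher given the inputs

We prove Proposition 1. If there are at least $k$ examples with $\Delta_s=0$, then $P=I-Q$ and $w$ is exactly Gaussian given $X$. Assume there are fewer.

**The posterior.** Given the examples with $\Delta_s=0$, the projection $P'=PQ$ is uniform, with some fixed rank $k'\ge1$, inside the range of $Q$. For the other levels, $\Sigma_s^{-1}=\Delta_s^{-1}I-(\Delta_s^{-1}-1)P$ and $\det\Sigma_s$ does not depend on $P$. Given $X$, the density of $P'$ is therefore proportional to $\exp(\frac N2\operatorname{Tr}P'A)$.

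The component $(I-Q)w$ is conditionally standard Gaussian and independent of $Qw=P'g$. The direction $e=Qw/|Qw|$ has density

$$p(e)\propto\exp\Big(\frac N2e^\top Ae+\mathcal F(A_e)\Big),\qquad \mathcal F(B)=\log\mathbb E_{P''}\exp\Big(\frac N2\operatorname{Tr}P''B\Big).$$

Here $A_e$ is the compression of $A$ to the orthogonal complement of $e$ in the range of $Q$, and $P''$ is a uniform projection of rank $k'-1$ in that space.

Fix $M$ such that $\|A\|<M$ w.h.p. Partition $[-M,M]$ into intervals $I_b$ of length at most $\delta$ whose endpoints are not atoms of $\mu$. Put $Q_b=Q\mathbf 1_{I_b}(A)$.

**Lemma 6.** *For every $\eta>0$, the following holds for all $\delta\le\delta_0(\eta,M)$, uniformly in $N$. If $\|A\|\le M$ and $|Q_be|=|Q_be'|$ for all $b$, then $p(e)\le\exp(\eta N)\,p(e')$.*

*Proof.* For each $m\ge1$ we have $|e^\top A^me-e'^\top A^me'|\le mM^{m-1}\delta$. Expanding $\operatorname{Tr}A_e^m=\operatorname{Tr}(A(I-ee^\top))^m$ gives $\operatorname{Tr}A^m$ plus a fixed polynomial in the moments $e^\top A^le$, $l\le m$. So for every real polynomial $q$,

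$$|\operatorname{Tr}q(A_e)-\operatorname{Tr}q(A_{e'})|\le c(q,M)\,\delta .$$

Both spectra interlace that of $A$, so their counting functions differ by at most one. For absolutely continuous $F$, this gives

$$|\operatorname{Tr}F(A_e)-\operatorname{Tr}F(A_{e'})|\le\int_{-M}^M|F'| .$$

The indicators $\mathbf 1_{(t,M]}$, $|t|\le M$, form a compact subset of $L^1[-M,M]$. Finitely many polynomials therefore approximate all of them within $\eta/2$. Combining the two bounds, for small $\delta$,

$$\sup_{|t|\le M}\big|\operatorname{Tr}(A_e-t)_+-\operatorname{Tr}(A_{e'}-t)_+\big|\le\eta .$$

Let $\lambda,\lambda'$ be the two spectra in decreasing order. Since $\sum_{i\le m}\lambda_i=\min_{|t|\le M}[mt+\operatorname{Tr}(A_e-t)_+]$, all partial sums of $\lambda-\lambda'$ are at most $\eta$ in absolute value.

As a function of the eigenvalues, $\mathcal F$ is convex and symmetric, with partial derivatives in $[0,N/2]$. Convexity and symmetry imply that $\partial_i\mathcal F(\lambda)$ is nonincreasing in $i$. Summation by parts now gives

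$$\mathcal F(\lambda)-\mathcal F(\lambda')\le\sum_i\partial_i\mathcal F(\lambda)(\lambda_i-\lambda'_i)\le\frac{N\eta}2 .$$

The remaining term of $\log p$ changes by at most $N\delta/2$. ∎

**The coupling.** Condition on $X$ with $\|A\|\le M$, and ignore intervals with $Q_b=0$. By Lemma 6, given the norms $|Q_be|$, the directions $Q_bw/|Q_bw|$ have joint density at most $\exp(\eta N)$ with respect to independent uniform directions. The same bound holds after averaging over the norms.

Take independent chi variables $\chi_b$ with $\operatorname{rank}Q_b$ degrees of freedom, and set

$$\xi=\sum_b\chi_b\frac{Q_bw}{|Q_bw|}.$$

Its relative entropy with respect to the standard Gaussian on the range of $Q$ is at most $\eta N$. Talagrand's inequality $W_2^2\le2\,\mathrm{KL}$ [24] couples it to such a Gaussian $\xi'$ with $\mathbb E|\xi-\xi'|^2\le2\eta N$. Put $\tilde g=(I-Q)w+\xi'$. When $\|A\|>M$, take $\tilde g$ independent of $w$.

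Let $f_b=\nu(I_b)/\mu(I_b)$, with $0/0=0$, and let $C_\delta=I-Q+\sum_bf_bQ_b$. We have $|Q_bw|^2/N\to\nu(I_b)$ and $\chi_b^2/N\to\mu(I_b)$, both in $L^1$. Hence $\sum_b\mathbb E(|Q_bw|-\sqrt{f_b}\,\chi_b)^2=o(N)$. As $f_b\le1$, the vector $\tilde w=C_\delta^{1/2}\tilde g$ satisfies

$$\limsup\tfrac1N\mathbb E|w-\tilde w|^2\le2\eta .$$

The conditional covariances of $w$ and $\tilde w$ are $C$ and $C_\delta$. In trace norm,

$$\mathbb E\|C-C_\delta\|_1\le\mathbb E\big[|w-\tilde w|(|w|+|\tilde w|)\big]\le(2\sqrt{2\eta}+o(1))N .$$

Both $\|C-C_\delta\|_{\rm F}^2$ and $\|C^{1/2}-C_\delta^{1/2}\|_{\rm F}^2$ are at most $\|C-C_\delta\|_1$, the latter by the Powers–Størmer inequality. Finally, the step functions with values $f_b$ converge to $f$ in $L^2(\mu)$ as $\delta\to0$. Letting $\eta$ and $\delta$ tend to zero slowly proves Proposition 1. ∎

In particular $C$ and $K$ are observable, so the limit (1) exists.

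## C The fixed-point equations

The lower bound needs a slightly more general problem. For $\sigma\in[0,1)$, put $K_\sigma=(1-\sigma^2)K+\sigma^2I$, and use $K_\sigma$ in (1). In level $s$, observe $\operatorname{sign}z_i$ for a fixed fraction $a_s$ of the examples, the value $z_i$ for another fraction $b_s$, and nothing for the rest. We need two cases:

- **(I)** $b=0$ and $a\in(0,1]^L$;
- **(II)** $\sigma>0$ and $a_s=1-b_s=a\in(0,1]$ for all $s$.

Consider the map

$$V\mapsto\mathcal V(u),\qquad u_s=V_s\Big(\frac1{J_s(V_s)}-1\Big),\qquad J_s=a_sj+b_s . \tag{C.1}$$

Equations (2) are the case $\sigma=0$, $a=1$, $b=0$.

**Lemma 7.** *In both cases, (C.1) is a strict contraction of $\{V>0:\sigma^2\le V_s\le1\}$ in the complete metric $\max_s|\log V_s-\log V_s'|$. Its fixed point is locally Lipschitz in $(a,b)$. In case (I) it is jointly continuous in $(a,\sigma,\alpha)$.*

*Proof.* By (A.1) and the Schur complement formula, for $i$ in level $s$,

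$$\mathcal V_s(u)=\lim\ \min_{\beta:\,\beta_i=1}\Big[\beta^\top K_\sigma\beta+\sum_{l\ne i}U_{ll}\beta_l^2\Big].$$

So $\sigma^2\le\mathcal V_s\le1$. The minimum is also at least $u_{\min}(K_\sigma)_{ii}/(\|K_\sigma\|+u_{\min})$, so $\mathcal V_s>0$. The formula shows that $\mathcal V$ is nondecreasing and that $\mathcal V(cu)\le c\,\mathcal V(u)$ for $c\ge1$. These are the monotonicity and scaling properties used in [25], and they make $\mathcal V$ nonexpansive in the logarithmic metric.

Next let $\Lambda=\phi/\Phi$, which is convex with $-1<\Lambda'<0$ [26]. The integrand defining $j$ is $\psi(t)=\phi(t)(\Lambda(t)+\Lambda(-t))$. Completing the square gives

$$j(V)=\sqrt{2V/\pi}\ \mathbb E\,\Lambda\big(\sqrt{1-V}\,\xi\big),\qquad\xi\sim\mathcal N(0,1).$$

By convexity, the expectation is nonincreasing in $V$ and at least $\Lambda(0)$. Also $\psi$ is even and $(\log\psi)''=-2-\Lambda'(t)-\Lambda'(-t)<0$. So $j'>0$ on $(0,1]$, with $j'(1)=-\psi''(0)/2$. Since $Vj'/j\to1/2$ as $V\to0$, there is $c_0>0$ such that

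$$\frac2\pi\sqrt V\le j(V)\le\frac2\pi,\qquad c_0\le\frac{Vj'(V)}{j(V)}\le\frac12. \tag{C.2}$$

Now $d\log u_s/d\log V_s=1-\theta$, where $\theta=VJ'/(J(1-J))$. In case (I), $\theta=(Vj'/j)/(1-a_sj)\ge c_0$. In case (II), $\theta=Vj'/(J(1-j))\ge c_0j(\sigma^2)$, and $J\ge j$. In both cases $\theta\le1/(2-4/\pi)<1.4$. This proves the contraction, with a constant independent of all parameters in case (I).

The regularity of the fixed point follows from that of the map. Only continuity in $\alpha$ needs comment. The expectation of $\operatorname{tr}_s(K_\sigma+U)^{-1}$ has the same limit along *every* sequence with $n_s/N\to\alpha_s$. A diagonal argument then shows that this limit is continuous in $\alpha$. ∎

## D State evolution

In this appendix $z$ is either the true field, with $\sigma=0$, or the Gaussian surrogate

$$z=\sqrt{1-\sigma^2}\,XC^{1/2}\tilde g/\sqrt k+\sigma\zeta,\qquad\zeta\sim\mathcal N(0,I_n)\text{ independent}.$$

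Both are block-rotation invariant jointly with $X$, and both satisfy (A.2) with $K_\sigma$.

The *scalar model* of variance $V$ is $z=\omega+\sqrt V\xi$, with independent $\omega\sim\mathcal N(0,1-V)$ and $\xi\sim\mathcal N(0,1)$. Let $m$ be the conditional mean of $z-\omega$ given $\omega$ and the observation. For the three observation types it equals $y\sqrt V\Lambda(y\omega/\sqrt V)$, $z-\omega$ and $0$, and it is Lipschitz in $\omega$.

Averaging over the types gives $\mathbb E[m(z-\omega)]=\mathbb Em^2=VJ$. Therefore $e=m/J-(z-\omega)$ satisfies

$$\mathbb E\,e\omega=\mathbb E\,ez=0,\qquad\mathbb E\,e^2=V(1/J-1)=u. \tag{D.1}$$

Start from $V^0=1$ and $\omega^0=0$, and generate $u^t$ and $V^{t+1}$ by (C.1). Level-dependent scalars act as diagonal matrices. Iterate

$$r^t=\omega^t+\frac{m^t}{J(V^t)},\qquad\omega^{t+1}=W^tr^t,\qquad W^t=I-(V^{t+1}+U^t)(K_\sigma+U^t)^{-1}, \tag{D.2}$$

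where $m^t$ is computed coordinatewise from $\omega^t$, $V^t$ and the observations. By (1), $\operatorname{tr}_sW^t\to0$. Write $e^t=r^t-z$.

**Lemma 8.** *Fix $t$.*

1. *Within each level and each observation type of positive fraction, the empirical law of $(z_i,\omega_i^t)$ converges in Wasserstein-2 distance to the scalar model of variance $V_s^t$.*
2. *For the true field and regular $M$ of matching dimensions, $(e^t)^\top Me^t/N$ and $g^\top Me^t/N$ have the same limits as if $e^t$ were an independent $\mathcal N(0,U^t)$ vector.*

*Proof.* Write $X=OX'$ and $z=Oz'$, where $O$ is a Haar block rotation independent of the *base data* $(X',z',P,g)$. Then

$$\omega^{t+1}=O\,W^t(X')\,(z'+O^\top e^t).$$

The iteration accesses $O$ through alternating *forward* queries, which apply $O$, and *backward* queries, which apply $O^\top$ to $e^t$.

We prove the following by induction, within each level and up to errors of norm $o(\sqrt N)$. The forward answers are deterministic linear combinations of a family of standard Gaussian vectors, and the backward answers are such combinations of a second family. All these Gaussian vectors are independent of one another, across levels, and of the base data.

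Given the previous answers, $O_s$ is determined on a space of bounded dimension and is Haar between the orthogonal complements. Split a new query into its projection on the known space and a remainder. The image of the remainder is uniform on a sphere of bounded codimension. It therefore equals a fresh Gaussian vector, scaled to the same length, up to $o(\sqrt N)$. If the remainder is itself $o(\sqrt N)$, we drop it without querying. This keeps the limiting Gram matrices invertible, and costs only $o(\sqrt N)$ later because the updates are Lipschitz in $\omega$.

It remains to check that the normalised inner products converge, and that each new query is asymptotically orthogonal to the Gaussians of the opposite family. Its projection then involves only earlier queries of its own kind, which closes the induction.

- *Backward query.* The coordinate $e_i^t$ is a function of $(z_i,\omega_i^t)$ and the observation type, with linear growth and continuous away from $z_i=0$. The law of large numbers gives convergence of its inner products. Regressing a forward Gaussian on $(z,\omega^t)$ and using (D.1) gives orthogonality.
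- *Forward query.* Its inner products converge by (A.2) and the concentration of Gaussian quadratic forms. Its inner product with a backward Gaussian of level $s$, divided by $n_s$, tends to a multiple of $\lim\operatorname{tr}_sW^t=0$.

By (D.1), $O^\top e^t$ is thus approximated by a Gaussian of covariance $U^t$ independent of the base data. This gives part 2.

Finally we identify the covariance of the asymptotically Gaussian pair $(z,\omega^{t+1})$, which the next step of the induction uses. In observable quadratic forms, $r^t$ has covariance $K_\sigma+U^t$. Write $R=(K_\sigma+U^t)^{-1}$, $V=V_s^{t+1}$ and $u=u_s^t$. On level $s$ we have $z-\omega^{t+1}=(V+u)Rr^t-e^t$. Its mean square has the same limit as

$$(V+u)^2\operatorname{tr}_sR-2u(V+u)\operatorname{tr}_sR+u,$$

namely $V$. Its normalised inner product with $\omega^{t+1}$ has the same limit as $(V+u)\operatorname{tr}_sW^t-u\operatorname{tr}_sW^t$, namely $0$. Since $z$ has mean square tending to $1$, part 1 follows. ∎

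## E Entropy of the labels and the lower bound

Let $h(V)=\mathbb E[-\log\Phi(y\omega/\sqrt V)]$ be the conditional entropy of the sign in the scalar model. Apply Itô's formula to the binary entropy of the martingale $\Phi(B_q/\sqrt{1-q})$, where $B$ is Brownian motion and $q=1-V$. This gives $h'(V)=j(V)/(2V)$.

Let $D(u)=\lim N^{-1}\log\det(K_\sigma+U)$, so that $\partial_sD=\alpha_s/(\mathcal V_s(u)+u_s)$. At the fixed point of (C.1), define

$$\Psi_\sigma(a,b)=\frac12D(u)+\sum_s\alpha_s\Big[a_sh(V_s)+\frac{b_s}2\log(2\pi\mathrm eV_s)-\frac12\log(V_s+u_s)\Big].$$

The fixed-point equations say exactly that this expression is stationary in $u$ and $V$. By Lemma 7, along paths in cases (I) and (II),

$$d\Psi_\sigma=\sum_s\alpha_s\Big[h(V_s)\,da_s+\frac12\log(2\pi\mathrm eV_s)\,db_s\Big]. \tag{E.1}$$

**The surrogate.** Fix $\sigma>0$. Let $H_N(a,b)$ be $1/N$ times the entropy of the surrogate observations given $X$, using differential entropy for observed values. Follow a piecewise linear path. With $b=0$, go from $a=0$ through a prescribed point $a^*\in(0,1]^L$ to $a=1$. Then go from $(1,0)$ to $(0,1)$ within case (II).

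Cut the path into small steps. At each step the entropy increases by the conditional entropy of the new observations. This is at most the sum of their expected log-losses under any predictor based on the old observations. We use the iteration (D.2):

- A new sign $y_i$ is given probability $\Phi(y_i\omega_i^t/\sqrt{V_s^t})$. The limiting loss is $h(V_s^t)$.
- A new value whose sign is known is given the law $\mathcal N(\omega_i^t,V_s^t)$ conditioned on that sign. The limiting loss is $\frac12\log(2\pi\mathrm eV_s^t)-h(V_s^t)$.

These limits follow from Lemma 8. They also hold in expectation, because the losses grow at most quadratically and $|\omega^t|^2\le c_t(n+|z|^2)$.

Let $N\to\infty$, then $t\to\infty$, and then refine the steps. By (E.1), on any part of the path, the upper limit of the increment of $H_N$ is at most the increment of $\Psi_\sigma$. The very first step is bounded instead by $\log2$ per sign, which is negligible after refinement.

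The two functions agree at the ends of the path. At the start, $u\to\infty$ and $\Psi_\sigma\to0$. At the end, $u\to0$ and

$$\Psi_\sigma\to\lim\frac1{2N}\mathbb E\log\det(2\pi\mathrm eK_\sigma)=\lim H_N(0,1),$$

because the surrogate is exactly Gaussian given $X$. The inequalities before and after $a^*$ must therefore both be equalities, so $H_N(a^*,0)\to\Psi_\sigma(a^*,0)$.

**The true labels.** By Proposition 1, the expected fraction of signs on which the true field and the surrogate disagree tends to zero as $N\to\infty$ and then $\sigma\to0$. The conditional entropies of the two sign vectors differ by at most $n$ times the binary entropy of this fraction. By Lemma 7, $\Psi_\sigma(a,0)\to\Psi_0(a,0)$. Hence

$$\tfrac1NH(\text{observed true labels}\mid X)\to\Psi_0(a,0). \tag{E.2}$$

**From entropy to error.** Take all $a_s=a<1$, and let $i$ be an unlabelled example of level $s$. Let $p_i$ be the posterior probability that $y_i=1$, given all inputs and the observed labels.

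Revealing a further fraction $\delta$ of the labels in level $s$ adds entropy at most $\delta n_s\,H(y_i\mid X,\text{observed labels})$, by subadditivity and exchangeability. Using (E.1) and (E.2), and letting $\delta\to0$, gives

$$\liminf H(y_i\mid X,\text{observed labels})\ge h(V_s).$$

The predictor $\hat p_i=\Phi(\omega_i^t/\sqrt{V_s^t})$ has limiting log-loss $h(V_s^t)$. Its excess log-loss equals $\mathbb E\,\mathrm{KL}(p_i\|\hat p_i)$, which therefore vanishes as $N\to\infty$ and then $t\to\infty$. Pinsker's inequality and Lemma 8 now give

$$\mathbb E\min(p_i,1-p_i)\to\mathbb P(\operatorname{sign}\omega\ne\operatorname{sign}z)=\frac1\pi\arcsin\sqrt{V_s}.$$

Apply this to a dataset with sizes $\alpha/a^2$. For large $N$ it contains more labelled examples of each level than the original training set, and $x_i$ serves as the test input. Its Bayes error is thus at most $\varepsilon_{s,N}$. Letting $a\to1$ and using the continuity in Lemma 7 yields

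$$\liminf\varepsilon_{s,N}\ge\varepsilon_s .$$

The Hebbian vector $X^\top y/\sqrt N$ has norm $O(\sqrt N)$ and overlap of order $N$ with $w$, so it beats chance. The lower bound therefore also shows that $V_s<1$.

## F Reaching the bound

Here $\sigma=0$ and all training labels are observed.

### An optimal linear classifier

Fix $t$, and append a test input $x$ of level $s$ as row $0$. In the enlarged dataset, choose a polynomial $p$ in the normalised Gram matrix and the level projections with $\|W^t-p\|_{\rm F}^2\le\eta^2N$ w.h.p.

First let $r=z+e$, with *independent* noise $e\sim\mathcal N(0,U^t)$. The last computation in Lemma 8 and exchangeability give

$$\lim\mathbb E\,(pr-z)_0^2=V_s^{t+1}+O(\eta).$$

Expand each monomial of $p$ as a sum over paths of example indices, and split each path at its last visit to $0$. The first part is a diagonal entry of a monomial, which converges to a constant by (A.1). The second part, when nonempty, contains $x$ exactly once. Therefore

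$$(pr)_0=p_{00}r_0+\frac{x\cdot v}{\sqrt k}+o(1),\qquad v=\frac{X^\top q\,r}{\sqrt N}. \tag{F.1}$$

In the formula for $v$, only training rows appear, and $q$ is a fixed polynomial in $XX^\top/N$ and the $\Pi_s$. Also $\lim p_{00}=O(\eta)$, since $\operatorname{tr}_sW^t\to0$.

Given everything except $x$, the variable $x\cdot(v-w)/\sqrt k$ is a centred Gaussian. Its variance is a regular quadratic form in $(g,e)$, so it converges to a constant. By (F.1) and Fatou's lemma,

$$\lim\tfrac1k(v-w)^\top\Sigma_s(v-w)\le V_s^{t+1}+O(\eta).$$

By part 2 of Lemma 8, the same bound holds for $v=X^\top q\,r^t/\sqrt N$, which is computed from the training set.

The test error of $v$ is $1/\pi$ times the angle between $\Sigma_s^{1/2}v$ and $\Sigma_s^{1/2}w$. We have $w^\top\Sigma_sw/k\to1$ and $V_s<1$. For large $t$ and small $\eta$, the angle is thus asymptotically at most $\arcsin\sqrt{V_s^{t+1}+O(\eta)}$. Together with Lemma 7 and Appendix E, this proves Theorem 2. ∎

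### Computing it with consolidated phases

We prove Theorem 5. The student's weights serve both as storage and as workspace, in the spirit of the register programs of [27].

A phase with $\gamma=0$ and $\gamma'=1$ is the proximal map of its total loss $\mathcal L$. We may also allow multiplication of the student by any $c>0$ between phases. Indeed,

$$\operatorname{prox}_{\mathcal L}(cv)=c\operatorname{prox}_{c^{-2}\mathcal L(c\,\cdot)}(v),$$

so every multiplication can be moved to the end, where it does not affect the classifier.

Consider a random vector $v$ of norm $O(\sqrt N)$ w.h.p. Call it *addable* if, for every $B,\eta>0$ and each sign, some fixed list of phases has the following property w.h.p.: it maps every $v_0$ with $|v_0|\le B\sqrt N$ to within $\eta\sqrt N$ of $v_0\pm v$.

Zero is addable. Linear combinations of addable vectors are addable. So is any vector that addable vectors approximate within $\eta\sqrt N$ w.h.p. for every $\eta$.

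**Lemma 9.** *If $v_1,\dots,v_d$ are addable, then so is*

$$\frac1{\sqrt N}X_s^\top F\Big(\frac{X_sv_1}{\sqrt N},\dots,\frac{X_sv_d}{\sqrt N},y\Big),$$

*where $F$ acts coordinatewise and is either Lipschitz with $d=1$, or bounded and continuous.*

*Proof.* First let $d=1$, with $F$ Lipschitz and nonincreasing in its first argument. Call the displayed vector $T(v_1)$. The map $T$ has a bounded Lipschitz constant w.h.p.

Starting from $v_0$, multiply by a small $\delta$ and add $v_1$. Then run a phase on level $s$ with the convex loss whose derivative is $-\delta F$. Its output $v'$ satisfies

$$v'=v_1+\delta v_0+\delta T(v')=v_1+\delta\big(v_0+T(v_1)\big)+O(\delta^2\sqrt N).$$

Subtract $v_1$ and divide by $\delta$. If the addition and subtraction have accuracy $\delta^2$, the result is $v_0+T(v_1)+O(\delta\sqrt N)$.

To obtain $-T(v_1)$, repeat this with $-v_1$ and the function $(\tau,y)\mapsto-F(-\tau,y)$, which is also nonincreasing. Every Lipschitz function is a difference of two nonincreasing Lipschitz functions, so the case $d=1$ follows.

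Now let $F$ be bounded and continuous. On any cube it is uniformly approximated by trigonometric polynomials bounded everywhere by $\sup|F|+1$. By Markov's inequality, only a small fraction of examples have fields outside a large cube. Each trigonometric term is a Lipschitz function of the field of one linear combination of $v_1,\dots,v_d$, so the first case applies. ∎

Call $r\in\mathbb R^n$ *expressible* if, for every $\eta$, it is w.h.p. within $\eta\sqrt N$ of a vector that on each level is a bounded continuous function of $y$ and finitely many fields of addable vectors. By Lemma 9, if $r$ is expressible then each $X^\top\Pi_sr/\sqrt N$ is addable. Repeated use of the linear case shows that $X^\top q\,r/\sqrt N$ is addable for every polynomial $q$ in $XX^\top/N$ and the $\Pi_s$.

It remains to show that every $r^t$ is expressible. The vector $r^0$ is a multiple of $y$. Suppose that $r^t$ is expressible. By (A.2) and part 2 of Lemma 8, $\omega^{t+1}=W^tr^t$ is approximated arbitrarily well by $pr^t$ with $p$ a polynomial not involving $P$. On level $s$,

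$$pr^t=c_sr^t+X_sv_s/\sqrt N,$$

where $c_s$ is a constant and $v_s$ is addable.

Now $r^{t+1}$ is a Lipschitz function of $(\omega^{t+1},y)$. By part 1 of Lemma 8, clipping its coordinates at a large constant changes it by an arbitrarily small multiple of $\sqrt N$. Substituting the displayed expression, and a sufficiently accurate approximation of $r^t$, shows that $r^{t+1}$ is expressible.

The classifier $X^\top q\,r^t/\sqrt N$ is therefore addable. Adding it to zero with sufficient accuracy proves Theorem 5. ∎

## G The two-level model

Throughout this appendix, $\Delta_1=0$ and $\Delta_2=1$.

**Proof of Corollary 3.** Here $A=0$, so $C=I-Q+c_NQ$ with $c_N=(k-n_1)_+/\operatorname{rank}Q$. This matrix is independent of $X_2$. Put $B=XC^{1/2}/\sqrt k$ and $M=(I+B^\top U^{-1}B)^{-1}$. Then

$$(K+U)^{-1}=U^{-1}-U^{-1}BMB^\top U^{-1}. \tag{G.1}$$

Removing one hard row and using the Sherman–Morrison formula gives $V_2=\lim\operatorname{Tr}(CM)/k$.

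We use the deterministic equivalent for an additively perturbed sample covariance matrix [28]. In normalised traces against bounded matrices independent of $X_2$, it replaces $M$ by

$$\bar M=\Big(I+\frac{X_1^\top X_1}{ku_1}+\kappa_2C\Big)^{-1},\qquad\kappa_s=\frac{\alpha_s}{\rho(u_s+V_s)}.$$

By (2), these $\kappa_s$ are the ones in the statement.

On the span of the easy inputs, $\bar M$ agrees with $M_1=((1+\kappa_2)I+X_1^\top X_1/(ku_1))^{-1}$, regarded as an operator on the relevant subspace. In that subspace $X_1$ is a standard Gaussian $n_1\times k$ matrix. By the Marchenko–Pastur law, $m_1=\lim\operatorname{Tr}M_1/k$ satisfies

$$\frac1{m_1}=1+\kappa_2+\frac{\alpha_1}{\rho(u_1+m_1)},\qquad\frac{\operatorname{Tr}X_1M_1X_1^\top}{kn_1}\to\frac{u_1m_1}{u_1+m_1}.$$

Substituting in (G.1) gives $V_1=m_1$, and hence $V_1=1/(1+\kappa_1+\kappa_2)$. Finally,

$$\operatorname{Tr}C\bar M=\operatorname{Tr}M_1-\frac{(k-n_1)_+}{1+\kappa_2}+\frac{(k-n_1)_+}{1+c_N\kappa_2}.$$

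Dividing by $k$ gives (3) when $\alpha_1<\rho$, and (4) otherwise. ∎

**Proof of Theorem 4.** The optimality conditions put the output of a short protocol in one of two forms, for some $\beta\in\mathbb R^{n_2}$:

$$v=v_{\rm e}+X_2^\top\beta,\qquad\text{or}\qquad v=\operatorname{prox}_{\mathcal L_1}(X_2^\top\beta)\ \text{ with }\ v_{\rm e}=\operatorname{prox}_{\mathcal L_1}(0).$$

The first form arises for easy-then-hard training. The second arises for hard-then-easy and for joint training, with $\mathcal L_1$ a positive multiple of the easy loss.

The vector $v_{\rm e}$ lies in the relevant subspace, $\mathcal L_1$ depends only on the relevant component, and proximal maps are nonexpansive. So in both cases

$$(I-P)v=(I-P)X_2^\top\beta,\qquad|Pv-v_{\rm e}|\le|PX_2^\top\beta| .$$

The largest singular value of $PX_2^\top/\sqrt N$ tends to $\sqrt{\alpha_2}+\sqrt\rho$. The smallest singular value of $(I-P)X_2^\top/\sqrt N$ tends to $\sqrt{1-\rho}-\sqrt{\alpha_2}$. Let $\vartheta$ be the ratio of these two singular values. Then $|Pv-v_{\rm e}|\le\vartheta|v|$ and $|v_{\rm e}|\le(1+\vartheta)|v|$. Taking the inner product with $w/|w|$ proves (6).

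Now take $\alpha_1=\rho$ and $\alpha_2=\sqrt\rho$, so that $\lim\vartheta=O(\rho^{1/4})$. Since $\arccos$ is Hölder continuous with exponent $1/2$, (6) gives w.h.p.

$$\angle(v,w)\ge\min\{\angle(v_{\rm e},w),\pi/2\}-O(\rho^{1/8})\ge\tfrac12\angle(v_{\rm e},w)-O(\rho^{1/8}).$$

The vector $v_{\rm e}$ uses only the easy examples, and its error on easy inputs is $\angle(v_{\rm e},w)/\pi$. Apply Theorem 2 to the easy level alone. The preceding computation with $\kappa_2=0$ gives $V+j(V)=1$, so $V\ge1-2/\pi$ by (C.2). Hence

$$\liminf\frac1\pi\mathbb E\,\angle(v_{\rm e},w)\ge\frac1\pi\arcsin\sqrt{1-2/\pi}>0.205 .$$

The error of $v$ on hard inputs is $\angle(v,w)/\pi$. Its expectation therefore has lower limit at least $0.1025-O(\rho^{1/8})$, which exceeds $0.1$ for small $\rho$.

For the optimum, (4) and (C.2) give $\sqrt V\le\pi\rho/(2\alpha_2)=\pi\sqrt\rho/2$. Thus $\varepsilon_2\le\sqrt V/2\le\sqrt\rho$. ∎
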